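\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{The Exact Convergence Exponent of Dual Federated Learning under Arbitrary Client Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL) over wireless links, fading and limited computing power decide which clients reach the server. Wadu, Samarakoon and Bennis bounded the resulting loss of accuracy of a dual training method by a function of the total amount of scheduled data. That bound fails for some schedules. We replace it by a bound for the same method that holds for every schedule and has the optimal dependence on the condition number $\kappa$. Call an interval of rounds an epoch if each of the $K$ clients uploads in it at least once. However long the epochs are, the loss of accuracy halves within $O(\kappa^{e_K})$ of them, where $e_K=(3K+1+8(-1/2)^K)/9$. For every $K\geq2$, we construct problems and schedules that need $\Omega(\kappa^{e_K})$ epochs. Thus the exponent is $1$ for two or three clients, $3/2$ for four, $7/4$ for five, and about $K/3$ in general. If at least $b$ resource blocks carry an update in each round, the exact exponent is $e_{K-b+1}$. The results allow inexact local solvers, and they also give the exact exponent of block coordinate minimization in arbitrary order.
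\end{abstract}

\section{Introduction}

Much of the data used in machine learning is now collected by wireless devices. \emph{Federated learning} (FL) trains a common model on such data by exchanging updates between the devices and a server. Only a few resource blocks (RBs) are available in each round, and a client with a weak channel or a busy processor may stay silent for a long time. It is therefore important to know what accuracy can be guaranteed for the schedule that actually occurs.

One line of work studies this question for the dual method CoCoA \cite{cocoa}. In \cite{mocha}, clients may drop out with a probability bounded away from one. In \cite{yang}, the authors analyze random, round robin and proportional fair scheduling through the probability of a successful update. Wadu, Samarakoon and Bennis \cite[Theorem 1]{wadu} state a bound for a general schedule. If client $k$ holds $D_k$ of the $D$ samples, $s_k(t)$ indicates its upload in round $t$, and $\beta$ is the accuracy of the local solver, their bound on the loss of accuracy is
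\begin{equation}\label{eq:old}
\e(T)\leq D\Big(1-(1-\beta)\sum_{t\leq T}\sum_{k\leq K}\frac{D_k}{TD}s_k(t)\Big)^T .
\end{equation}
This bound counts all scheduled samples alike, and it is false in general (Section \ref{sec:problem}). We determine what can be guaranteed in its place.

The method is a block coordinate iteration, so results on update orders apply to it. The analyses in \cite{hong,latafat} assume that each block is updated within a fixed period, and their guaranteed progress per period vanishes as the period grows. In \cite{sunye}, a lower bound is proved for the cyclic order. In \cite{hundal}, Dykstra's algorithm is shown to converge without a bound on the period, but no rate is given. The closest quantitative results concern products of projections onto linear subspaces \cite{gunturk,bauschke}. There, a cycle through $K$ subspaces removes a fraction of order $\kappa_*^{-2(K-1)}$ of the squared error, where $\kappa_*$ is a regularity constant \cite[Proposition 3.1]{bauschke}. For exact block steps on a quadratic, $\kappa_*^2$ plays the role of the condition number, so the exponent obtained is $K-1$. In \cite{dave}, a rate per epoch that does not depend on delays is obtained for a different method, which averages primal iterates.

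The main contribution of this work is the exact exponent of the condition number for the method of \cite{wadu} under arbitrary scheduling. We prove (i) an upper bound for smooth convex losses, simultaneous uploads and inexact solvers, with an explicit exponent close to $K/3$, (ii) a lower bound with the same exponent for every number of clients and of guaranteed RBs, and (iii) the corresponding pair of bounds for Tikhonov regularization. The upper bound uses induction on the number of active clients, as do \cite{gunturk,bauschke}. Its new ingredient is a recursion of second order. The lower bound is motivated by the fact that a long product of projections can move a point far while barely reducing its norm \cite{kopecka}. It uses a different construction, together with the interpolation theorem of \cite{taylor}.

Section \ref{sec:model} describes the model and the problem. Section \ref{sec:main} states the bounds, and Section \ref{sec:values} evaluates them. Section \ref{sec:conclusion} concludes, and the Appendix contains the proofs.

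\section{System Model and Problem Formulation}\label{sec:model}

A server trains a model with $K\geq2$ clients. Client $k$ holds a dataset $\mathcal{D}_k$ of size $D_k$, and $D=\sum_kD_k$.

\subsection{Scheduling and resource blocks}

Let $S_t=\{k:s_k(t)=1\}$ be the set of clients whose updates reach the server in round $t$. Rounds without an update change nothing and are deleted. We assume
\begin{equation}\label{eq:rb}
b\leq|S_t|\leq B,\qquad 1\leq b\leq K-1,
\end{equation}
where $B$ is the number of RBs. The choice $b=1$ is always allowed. Otherwise the schedule is arbitrary, and it may depend on the channels and on the iterates.

An \emph{epoch} is an interval of rounds in which every client uploads at least once. Let $N(T)$ be the largest number of disjoint epochs among the first $T$ rounds.

\subsection{Model training using FL}

The training objective is
\[
F(w)=\frac1D\sum_{i=1}^Df_i(x_i^\top w)+\xi\varrho(w),\qquad F_0=\min_wF(w),
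\]
with $\xi>0$. As in \cite{yang}, on which the analysis of \cite{wadu} relies, each $f_i$ is convex and $L$-smooth, and $\varrho$ is closed and strongly convex. We normalize its modulus to $1$. The $f_i$ are bounded below. A sample $x_i$ may also be a matrix, which covers vector-valued predictions.

Let $X_k$ collect the samples of client $k$ as columns, and put
\[
A_k=\frac{X_k}{\xi D},\qquad h_k(\theta_k)=\frac1{\xi D}\sum_{i\in\mathcal{D}_k}f_i^*(-\theta_i),
\]
where $*$ denotes convex conjugation. The dual function is $\psi=-\xi H$, where
\[
H(\theta)=\sum_kh_k(\theta_k)+\varrho^*(v),\qquad v=\sum_kA_k\theta_k .
\]
The model associated with $\theta$ is $w=\nabla\varrho^*(v)$. Using spectral norms, define the condition number
\[
\kappa=1+\sum_k\kappa_k,\qquad \kappa_k=\frac{L\|X_k\|^2}{\xi D}.
\]
If $\|x_i\|\leq1$ for all $i$, then $\kappa_k\leq LD_k/(\xi D)$ and $\kappa\leq1+L/\xi$.

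Training starts at $\theta(0)=0$. In round $t$, each client $k\in S_t$ approximately minimizes
\[
Q_{k,t}(\theta')=h_k(\theta')+\ip{w(t-1)}{A_k(\theta'-\theta_k(t-1))}+\frac\eta2\|A_k(\theta'-\theta_k(t-1))\|^2 .
\]
This is the local problem of \cite{cocoa,yang,wadu}, and we make the standard safe choice $\eta\geq B$. The output $\theta_k(t)$ satisfies
\begin{equation}\label{eq:beta}
Q_{k,t}(\theta_k(t))-\min Q_{k,t}\leq\beta G_{k,t},\qquad G_{k,t}=Q_{k,t}(\theta_k(t-1))-\min Q_{k,t},
\end{equation}
with $\beta\in[0,1)$. The accuracy condition of \cite{wadu} implies \eqref{eq:beta}. Clients outside $S_t$ keep their dual variables, and the server adds the uploaded increments $A_k(\theta_k(t)-\theta_k(t-1))$ to $v$.

\subsection{Loss of accuracy}\label{sec:problem}

As in the proof of \eqref{eq:old}, the loss of accuracy is $\e(T)=\max\psi-\psi(\theta(T))$.

To see that \eqref{eq:old} can fail, take two clients with one sample each, orthonormal $x_1,x_2$, $f_i(a)=(a-1)^2/2$, $\xi=1$ and $\varrho=\|\cdot\|^2/2$. Then $\psi(\theta)=\sum_i(\theta_i/2-3\theta_i^2/8)$. If only the first client is scheduled, then $\e(T)\geq1/6$ for all $T$, while the right side of \eqref{eq:old} tends to zero.

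A valid bound must therefore record how often all clients are heard from. Our problem is to find how many epochs are needed, in the worst case over problems and schedules, to halve $\e$.

\section{Optimal Bounds on the Loss of Accuracy}\label{sec:main}

Define $e_2=e_3=1$ and $e_n=(1+e_{n-1}+e_{n-2})/2$ for $n\geq4$. Equivalently,
\begin{equation}\label{eq:exponent}
e_n=\frac{3n+1+8(-1/2)^n}{9},\qquad n\geq2 .
\end{equation}

\subsection{Upper bound for every schedule}

\begin{theorem}\label{thm:upper}
Let $n=K-b+1$. For every schedule satisfying \eqref{eq:rb} and every local solver satisfying \eqref{eq:beta},
\begin{equation}\label{eq:main}
\e(T)\leq\e(0)\Big(1-\frac{1-\beta}{\eta\,(2^{12}\kappa)^{e_n}}\Big)^{N(T)} .
\end{equation}
Moreover, $F(w(T))-F_0\leq2\kappa\,\e(T)$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:upper}.
\end{IEEEproof}

The exponent arises as follows when $b=1$. Let $M_j$ bound the squared distance that $j$ clients can move the model per unit of dual progress. The interior of a shortest interval containing $j$ given clients involves at most $j-2$ of them. Such an interval therefore removes a fraction of order $1/(\kappa M_{j-2})$ of the gap available to these clients. Until the next such interval is completed, at most $j-1$ clients move the model. Balancing the two effects gives $M_j=O(\sqrt{\kappa M_{j-1}M_{j-2}})$, which leads to \eqref{eq:exponent}.

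\subsection{Matching lower bound}

\begin{theorem}\label{thm:lower}
Let $1\leq b\leq K-1$ and $n=K-b+1$. There are constants $c,C>0$, depending only on $K$, with the following property. For all $\hat\kappa\geq C$, $\eta\geq b$ and $\beta\in[0,1)$, there are a problem with $\kappa\leq\hat\kappa$, a horizon $T$ and a schedule with exactly $b$ uploads per round such that
\[
N(T)\geq c\,\hat\kappa^{e_n}\qquad\text{and}\qquad\e(T)\geq\e(0)/2>0
\]
for every local solver satisfying \eqref{eq:beta}. The problem has scalar square losses and a smooth regularizer.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

\subsection{Tikhonov regularization}

With the Tikhonov regularizer, a single client moves $v$ only as far as it moves the model. This saves one step of the recursion when $b=1$.

\begin{theorem}\label{thm:tikhonov}
Let $\varrho=\|\cdot\|^2/2$, $K\geq3$, $1\leq b\leq K-1$ and $n=K-\max\{b,2\}+1$. Then \eqref{eq:main} holds with this $n$. The lower bound of Theorem \ref{thm:lower} also holds with this $n$ and this regularizer, for a problem in which one client has a smooth convex loss of a vector-valued prediction and all others have scalar square losses.
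\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:tikhonov}.
\end{IEEEproof}

\subsection{Convergence, optimality, and complexity}

For fixed $K$, $b$, $\eta$ and $\beta$, Theorems \ref{thm:upper} and \ref{thm:lower} show that the worst-case number of epochs needed to halve the loss of accuracy is $\Theta(\kappa^{e_{K-b+1}})$. It is linear in $\kappa$ exactly when $K-b\leq2$. The same exponent governs the classical block coordinate method.

\begin{corollary}\label{cor:bcd}
Fix $n\geq2$. Consider exact minimization over one of $n$ blocks at a time, in arbitrary order, of a smooth strongly convex function with condition number at most $\chi$. As $\chi\to\infty$, the worst-case number of epochs needed to halve the optimality gap is $\Theta(\chi^{e_n})$.
\end{corollary}
\begin{IEEEproof}
See the end of Appendix \ref{app:lower}.
\end{IEEEproof}

Optimality here refers to the dependence on $\kappa$. We do not claim that the dependence of the constants on $K$, $\eta$ or $\beta$ is optimal. The dimension of the hard problems grows with $\kappa$. The lower bounds concern the method of Section \ref{sec:model}, and other methods, such as that of \cite{dave}, are not subject to them.

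\section{Evaluation of the Bounds}\label{sec:values}

Table \ref{tab:values} lists the exponents. All entries follow from \eqref{eq:exponent}, and no simulations are used.

\begin{table}[ht]
\centering
\caption{Exponent of the condition number in the number of epochs}\label{tab:values}
\begin{tabular}{lccccccccc}
\toprule
$n$&2&3&4&5&6&7&8&9&10\\
\midrule
Projection bound $n-1$ (quadratics, exact block steps)&1&2&3&4&5&6&7&8&9\\
Exact exponent $e_n$&1&1&3/2&7/4&17/8&39/16&89/32&199/64&441/128\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Impact of resource blocks}

Consider $K=10$ and $B=6$, as in \cite{wadu}. If all six RBs carry an update in every round, the exponent is $7/4$. If fading may leave a single successful upload, it is $441/128\approx3.45$, or $199/64\approx3.11$ with Tikhonov regularization. When $K-b$ is large, each further guaranteed RB lowers the exponent by about $1/3$.

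\subsection{Impact of the epoch length}

For an epoch of $\ell$ rounds, Lemma \ref{lem:cover} below applies with $M=10\ell$ and gives the contraction factor $1-(1-\beta)/(40\eta\kappa\ell)$. This is the usual estimate for a bounded period, in the manner of \cite{hong}. The better of this factor and the one in \eqref{eq:main} may be used for each epoch. Our results show that the worst-case slowdown caused by long epochs is of order $\kappa^{e_n-1}$, no matter how long they are.

\section{Conclusion}\label{sec:conclusion}

We bounded the loss of accuracy of dual FL for every client schedule and found the exact exponent of the condition number for every number of clients and guaranteed RBs. Two questions remain open. One is the exact rate when the local condition numbers $\kappa_k$ have different orders. The other is whether the exponent is smaller when the losses and the regularizer are all quadratic.

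\appendices

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Write $H_t=H(\theta(t))$. A \emph{window} $J=(s,t]$ consists of rounds $s+1,\dots,t$, and its times are $s,\dots,t$. Its \emph{active set} is $\A=\bigcup_{r\in J}S_r$. Its \emph{rank} is $|\A|-b+1\geq1$, and an empty window has rank $0$. Put
\[
\delta(J)=\frac{\eta}{1-\beta}(H_s-H_t),\qquad \osc(J)=\max_{s\leq r,r'\leq t}\|w(r)-w(r')\| .
\]
The quantity $\delta$ is additive over adjacent windows.

Since $\varrho^*$ is convex and $1$-smooth, for $w=\nabla\varrho^*(v)$ and $w'=\nabla\varrho^*(v')$ we have
\begin{equation}\label{eq:breg}
\tfrac12\|w'-w\|^2\leq\varrho^*(v')-\varrho^*(v)-\ip{w}{v'-v}\leq\tfrac12\|v'-v\|^2 .
\end{equation}
Define the local gap
\[
\Phi_k(\theta_k,y)=h_k(\theta_k)+\ip{y}{A_k\theta_k}-\min_{\theta'}\{h_k(\theta')+\ip{y}{A_k\theta'}\}.
\]
The function $h_k$ is $1/(L\xi D)$-strongly convex, so $\Phi_k(\theta_k,\cdot)$ is $\kappa_k$-smooth. It is also nonnegative, so its squared gradient norm is at most $2\kappa_k\Phi_k$. Hence
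\begin{equation}\label{eq:shift}
\Phi_k(\theta_k,w)\leq2\Phi_k(\theta_k,y)+\kappa_k\|w-y\|^2 .
\end{equation}

For a set $\A$ of clients, let $\theta^\A$ minimize $H$ with the blocks outside $\A$ fixed at their values at time $t$. Let $w^\A$ be its model, and let $E_\A(t)=H_t-H(\theta^\A)$. The point $\theta^\A$ stays the same during a window in which only clients of $\A$ upload. We have
\begin{equation}\label{eq:gap}
\sum_{k\in\A}\Phi_k(\theta_k(t),w^\A)+\tfrac12\|w(t)-w^\A\|^2\leq E_\A(t)\leq\sum_{k\in\A}\Phi_k(\theta_k(t),w(t)).
\end{equation}
The left inequality follows from \eqref{eq:breg} and the optimality conditions $\Phi_k(\theta^\A_k,w^\A)=0$. The right one follows by replacing $\varrho^*$ with its tangent plane at $v(t)$.

\begin{lemma}\label{lem:round}
Let $\delta_t=\delta((t-1,t])$. Then $\eta\sum_{k\in S_t}G_{k,t}\leq\delta_t$, so $H_t$ is nonincreasing, and
\[
\|w(t)-w(t-1)\|\leq\sum_{k\in S_t}\|A_k(\theta_k(t)-\theta_k(t-1))\|\leq\sqrt{8\delta_t}.
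\]
For each $k\in S_t$ there is a point $y_{k,t}$ with $\Phi_k(\theta_k(t-1),y_{k,t})\leq G_{k,t}$ and $\|y_{k,t}-w(t-1)\|\leq\sqrt{2\delta_t}$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:breg} and $\eta\geq|S_t|$, the decrease of $H$ is at least the sum of the decreases of the $Q_{k,t}$. By \eqref{eq:beta}, this sum is at least $(1-\beta)\sum_kG_{k,t}$, which proves the first claim.

Let $\hat\theta$ minimize $Q_{k,t}$, and put $y_{k,t}=w(t-1)+\eta A_k(\hat\theta-\theta_k(t-1))$. Optimality gives $\Phi_k(\hat\theta,y_{k,t})=0$. Expanding the quadratic term around $\hat\theta$ yields
\[
Q_{k,t}(\theta')-\min Q_{k,t}=\Phi_k(\theta',y_{k,t})+\frac\eta2\|A_k(\theta'-\hat\theta)\|^2 .
\]
Taking $\theta'=\theta_k(t-1)$ gives both properties of $y_{k,t}$. Taking also $\theta'=\theta_k(t)$ gives $\|A_k(\theta_k(t)-\theta_k(t-1))\|^2\leq8G_{k,t}/\eta$. The displacement bound follows from the Cauchy--Schwarz inequality, $|S_t|\leq\eta$ and \eqref{eq:breg}.
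\end{IEEEproof}

\begin{lemma}\label{lem:cover}
Let $J=(s,t]$ be nonempty with active set $\A$. Let $J'=(s',t']\subseteq J$ be minimal under inclusion among windows with active set $\A$, and let $J^\circ$ be $J'$ without its first and last rounds. Then $J^\circ$ is empty or misses at least two clients of $\A$. If $\osc(J^\circ)^2\leq M\delta(J^\circ)$ with $M\geq10$, then
\begin{equation}\label{eq:cover}
E_\A(s)\leq4\kappa M\delta(J),
\end{equation}
and for every time $u$ of $J$,
\begin{equation}\label{eq:anchor}
\|w(u)-w(s')\|^2\leq4\delta(J)+4\sqrt{M\delta(J')}\sum_{k\in\A}\|A_k(\theta_k(u)-\theta_k(s'))\| .
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $J'$ has at least two rounds, minimality gives one client that appears only in its first round and another that appears only in its last. This proves the first claim.

For $k\in\A$, let $r_k$ be the first round of $J'$ in which $k$ uploads, and write $y_k=y_{k,r_k}$. Since $\theta_k(r_k-1)=\theta_k(s')$, Lemma \ref{lem:round} gives
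\[
\sum_{k\in\A}\Phi_k(\theta_k(s'),y_k)\leq\delta(J').
\]
Between times $s'$ and $r_k-1$, only the first round of $J'$ and rounds of $J^\circ$ can occur. Hence
\[
\|y_k-w(s')\|\leq\sqrt{2\delta(J')}+\sqrt{(8+M)\delta(J')}\leq2\sqrt{M\delta(J')} .
\]
Now \eqref{eq:gap} and \eqref{eq:shift} give $E_\A(s')\leq(2+4(\kappa-1)M)\delta(J')\leq4\kappa M\delta(J')$. Adding $H_s-H_{s'}\leq\delta((s,s'])$ proves \eqref{eq:cover}.

Finally, \eqref{eq:breg} and the definition of $\Phi_k$ give
\[
\tfrac12\|w(u)-w(s')\|^2\leq H_u-H_{s'}+\sum_{k\in\A}\Big[\Phi_k(\theta_k(s'),y_k)-\Phi_k(\theta_k(u),y_k)+\ip{y_k-w(s')}{A_k(\theta_k(u)-\theta_k(s'))}\Big].
\]
Here $H_u-H_{s'}\leq\delta(J)$ and $\Phi_k\geq0$, so the two estimates on the $y_k$ give \eqref{eq:anchor}.
\end{IEEEproof}

Put $m_j=e_{j+2}-1$. Then $m_0=m_1=0$ and
\begin{equation}\label{eq:m}
2m_j=1+m_{j-1}+m_{j-2},\qquad j\geq2 .
\end{equation}
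By induction, $0\leq m_j-m_{j-1}\leq1/2$. Let $M_j=2^{10}(2^{12}\kappa)^{m_j}$.

\begin{lemma}\label{lem:osc}
Every window $J$ of rank at most $j$ satisfies $\osc(J)^2\leq M_j\delta(J)$. For rank $1$, the constant $160$ suffices.
\end{lemma}
\begin{IEEEproof}
Rank $0$ is trivial. In a window of rank $1$, all rounds schedule the same set. Apply \eqref{eq:anchor} with $M=10$ and with $J'$ the round of smallest $\delta_r$. By Lemma \ref{lem:round},
\[
\|w(u)-w(s')\|^2\leq4\delta(J)+4\sqrt{80}\sum_{r\in J}\sqrt{\delta(J')\delta_r}\leq40\,\delta(J).
\]
Hence $\osc(J)^2\leq160\,\delta(J)$.

Let $j\geq2$ and proceed by induction. Passing to a subwindow increases neither the rank nor $\delta$. It therefore suffices to bound $\|w(t)-w(s)\|$ for a window $J=(s,t]$ of rank exactly $j$. Let $\A$ be its active set and $\delta=\delta(J)$. By Lemma \ref{lem:round}, we may assume $\delta>0$.

Repeatedly cut off the shortest initial segment with active set $\A$. This produces pieces $J_1,J_2,\dots$ and a remainder of rank at most $j-1$. A piece without its last round also has rank at most $j-1$. So the model moves by at most $\sqrt{2M_{j-1}\delta(J_i)}$ across $J_i$. By Lemma \ref{lem:cover}, the value of $E_\A$ at the start of $J_i$ is at most $\Gamma\delta(J_i)$, where $\Gamma=4\kappa M_{j-2}$.

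Set $\zeta=\frac12\delta\sqrt{M_{j-1}\Gamma}$. The pieces that start with $E_\A\geq\zeta$ form an initial segment of $J$. Each satisfies $\sqrt{\delta(J_i)}\leq\delta(J_i)\sqrt{\Gamma/\zeta}$, so their total displacement is at most
\[
\delta\sqrt{2M_{j-1}\Gamma/\zeta}=2\sqrt\delta\,(M_{j-1}\Gamma)^{1/4}.
\]
The rest of $J$ either starts with $E_\A<\zeta$ or is the remainder. In the first case its displacement is at most $\sqrt{8\zeta}$, by \eqref{eq:gap}. In the second it is at most $\sqrt{M_{j-1}\delta}$. Since $M_{j-1}\leq64\sqrt\kappa M_{j-2}\leq16\Gamma$, both quantities are at most $2\sqrt\delta(M_{j-1}\Gamma)^{1/4}$. By \eqref{eq:m},
\[
\|w(t)-w(s)\|^2\leq32\sqrt{\kappa M_{j-1}M_{j-2}}\;\delta\leq M_j\delta .
\]
\end{IEEEproof}

An epoch $(s,t]$ has rank $n$. Lemmas \ref{lem:cover} and \ref{lem:osc} give
\[
\e(s)\leq4\kappa M_{n-2}\frac{\eta}{1-\beta}\big(\e(s)-\e(t)\big),\qquad 4\kappa M_{n-2}=(2^{12}\kappa)^{e_n}.
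\]
Since $\e$ is nonincreasing, applying this to $N(T)$ disjoint epochs proves \eqref{eq:main}.

For the last claim, weak duality and Fenchel's identity give
\[
F(w)-F_0\leq F(w)-\psi(\theta)=\xi\sum_k\Phi_k(\theta_k,w).
\]
Let $\A$ be the set of all clients. Applying \eqref{eq:shift} with $y=w^\A$, and then the left inequality of \eqref{eq:gap}, bounds this sum at time $T$ by $2\kappa\,\e(T)$. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In this appendix, $c$ and $C$ denote positive constants that depend only on $n$ and may change between occurrences. Numbered constants are fixed, and $\asymp$ means equality up to such factors. We first construct a slow trajectory of exact block minimization, and then realize it in FL.

\begin{proposition}\label{prop:trajectory}
Let $n\geq2$ and $R\geq C$. There are a finite-dimensional Euclidean space $V$, a smooth strongly convex function $\Psi$ on $V^n$ with condition number at most $CR^2$, block indices $p_1,\dots,p_m$, and points $z(0),\dots,z(m)$ such that:
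\begin{enumerate}
\item $z(t)$ is obtained from $z(t-1)$ by minimizing $\Psi$ over block $p_t$;
\item the sequence $p_1,\dots,p_m$ contains at least $cR^{2e_n}$ disjoint epochs;
\item $\Psi(z(m))-\min\Psi\geq\frac34(\Psi(z(0))-\min\Psi)>0$.
\end{enumerate}
\end{proposition}

\subsection{The order of the updates}

A \emph{word} is a sequence of steps, each with a letter in $\{1,\dots,n\}$ and a positive duration. Durations are auxiliary and do not count communication rounds. We write $|U|$ for the total duration of a word $U$, and $\sigma U$ for the word with all durations multiplied by the \emph{scale} $\sigma$.

Let $\vartheta=9^{-n}/10$. For $2\leq j<n$, put $R_j=R^{m_j-m_{j-1}}\geq1$ and $q_j=\lceil R_j^2\rceil$. Put also $R_n=1$ and $q_n=\lceil R^{2e_n}\rceil$. For $2\leq j\leq n$, define
\[
\sigma_{j,i}=\max\{1/R_j,\ \exp(-\vartheta i),\ \exp(-\vartheta(2q_j-i))\},\qquad0\leq i\leq2q_j .
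\]
This sequence lies in $[1/R_j,1]$ and begins and ends with $1$. Adjacent terms differ by a factor of at most $\exp\vartheta$.

Let $Y_0$ be empty, and let $U_1^p$ be one step with letter $p$ and duration $1$. Define
\begin{align*}
Y_j&=Y_{j-1}\,U_j^j\,Y_{j-1},&&1\leq j<n,\\
U_j^p&=(\sigma_{j,0}U_{j-1}^p)(\sigma_{j,1}Y_{j-1})(\sigma_{j,2}U_{j-1}^p)\cdots(\sigma_{j,2q_j}U_{j-1}^p),&&2\leq j\leq p\leq n,
\end{align*}
where the two kinds of factors alternate. The first rule is the pattern of the Zimin words. We use the word $W=U_n^n$, which has three properties.

\emph{(W1) Sizes.} Let $1\leq j<n$. The letters of $Y_j$ are $1,\dots,j$, and those of $U_j^p$ are $1,\dots,j-1$ and $p$. Both words have duration $\asymp R^{m_j}$, and their squared step durations sum to at most $C$. The letter $p$ occupies a fraction at least $c$ of the duration of $U_j^p$, and the letter $j$ does so in $Y_j$.

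These facts follow by induction on $j$. Indeed, for $2\leq j<n$ we have $\sum_i\sigma_{j,i}^2\leq C$, and the sum of $\sigma_{j,i}$ over all $i$, or over even $i$, is $\asymp R_j$.

\emph{(W2) Levels.} For each $1\leq j\leq n$, the word $W$ is an alternating concatenation of \emph{cores} $\sigma U_j^p$, with $p\geq j$, and \emph{spacers} $\sigma Y_{j-1}$. We call these the pieces of level $j$. Adjacent pieces have scales within a factor $\exp\vartheta$. For $j\geq2$, a piece of level $j$ and scale $\sigma$ splits into pieces of level $j-1$ with scales in $[\sigma/R_j,\sigma]$. For $j<n$, the cores of level $j$ alternate between $p=j$ and $p>j$.

This follows by downward induction on $j$: expand each core by its definition, and then expand every $Y_{j-1}$ into three factors. The first and last factors of an expansion keep the scale of the parent, which preserves the bound on adjacent scales. Empty spacers also carry a scale. At level $1$ the cores are the steps, so consecutive steps have different letters.

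\emph{(W3) Neighborhoods.} Consider a core of level $j<n$ with scale $\sigma$ and duration $P$. Every piece of level $j$ within distance $(9^n+1)P$ of it has scale at least $\sigma/2$. Distance is measured in duration.

To see this, let $h=2\cdot9^n+3$. Since $2\vartheta h<\ln2$, the next $h$ cores on either side, and the spacers before them, have scale at least $\sigma/2$. Unless $W$ ends first, these cores have total duration at least $hP/2>(9^n+1)P$.

\subsection{A letter that is idle at one time and frequent between two times}

Let step $r$ of $W$ have letter $p_r$ and duration $\ell_r$, and put $\omega(t)=\sum_{r\leq t}\ell_r$, with $\omega(0)=0$. Define
\[
d_p(t)=\min_{r:\,p_r=p}|\omega(t)-\omega(r)| .
\]
Give a core of level $j<n$ and scale $\sigma$ a \emph{mark}, the least number $2^i\geq\sigma R^{m_j}$ with $i\in\mathbb{Z}$. Give $W$ the mark $\Lambda$, the least such number that is at least $R^{e_n}$. Since $m_{n-1}\leq m_{n-2}+1/2\leq e_n$, all marks are at most $\Lambda$.

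A step carries the marks of the cores containing it, so it carries at most $n$ marks. Let $\tau_{p,a}(t)$ be the total duration of the steps $r\leq t$ with letter $p$ that carry the mark $a$. Finally, let
\[
\Delta(u,t)=\min\{|\omega(t)-\omega(u)|,\Lambda\}.
\]

\begin{lemma}\label{lem:witness}
There is $c_1>0$ such that, for all times $u$ and $t\notin\{u-1,u\}$, some letter $p$ and mark $a$ satisfy
\[
d_p(u)\geq c_1a/R,\qquad\min\{a,|\tau_{p,a}(t)-\tau_{p,a}(u)|\}\geq c_1\Delta(u,t).
\]
\end{lemma}
\begin{IEEEproof}
Let $J$ be the subword between times $u$ and $t$. The recursive definition of $W$ gives a tree, whose $U_j$-nodes are the cores of level $j$. We descend from its root, writing $I$ for the intersection of $J$ with the current node.

At a $Y$-node, move to a child that contains at least a third of $I$. At a $U_j$-node with $j\geq2$, stop if $I$ contains at least two whole children and the whole children make up at least a third of $I$. Otherwise, $I$ meets at most three children, or its partial children at the two ends make up more than two thirds of it. In either case, move to a child containing at least a third of $I$. Stop also upon reaching a single step. There are fewer than $2n$ moves, so at the end $|I|\geq9^{-n}|J|$.

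\emph{Case 1: we stop at a single step.} By (W3), the steps of $J$ and the steps adjacent to time $u$ have duration at least $c|J|$. Take $r=u+1$ if $t>u$, and $r=u-1$ otherwise. Step $r$ lies in $J$. Its letter $p$ differs from that of step $u$, if the latter exists, so $d_p(u)\geq c|J|$. Its mark $a$ at level $1$ satisfies $a\asymp\ell_r\asymp|J|$. Both inequalities follow.

\emph{Case 2: we stop at a core $\sigma U_j^p$ with $j\geq2$.} Let $a$ be its mark and $P$ its duration. Then $a\geq c\Delta(u,t)$, because $a\asymp P\geq9^{-n}|J|$ if $j<n$, and $a=\Lambda$ if $j=n$.

The whole children in $I$ alternate between two kinds, and adjacent ones have comparable durations. Each kind therefore fills a fraction at least $c$ of $I$. By (W1), each of the letters $p$ and $j-1$ occupies a duration at least $c|J|$ in $I$, in steps that carry the mark $a$. So both letters satisfy the second inequality. It remains to show that
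\begin{equation}\label{eq:separation}
\max\{d_p(u),d_{j-1}(u)\}\geq ca/R .
\end{equation}

Take two steps attaining these distances. They lie in different cores of level $j-1$, since each such core contains only one letter that is at least $j-1$, and the spacers contain none. If $j\geq3$, their end times are therefore separated by a whole spacer $\sigma'Y_{j-2}$. If $j=2$, their end times are separated by the later step, which is a core of level $1$ with some scale $\sigma'$. As $m_0=0$, in both cases the end times differ by at least $c\sigma'R^{m_{j-2}}$.

If $j=n$, then $\sigma'=1$ and $R^{m_{n-2}}=R^{e_n-1}\asymp a/R$, which proves \eqref{eq:separation}.

If $j<n$, we may assume that both distances are less than $P$, since $P\asymp a$. The time $u$ is within distance $|J|\leq9^nP$ of the core. Thus (W3) and (W2) give $\sigma'\geq\sigma/(2R_j)$. By \eqref{eq:m},
\[
\sigma R^{m_{j-2}}/R_j=\sigma R^{m_j-1}\asymp a/R,
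\]
and \eqref{eq:separation} follows again.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:trajectory}}

Let $\phi(s)$, $s\in\mathbb{R}$, be unit vectors with $\ip{\phi(s)}{\phi(s')}=\exp(-(s-s')^2/2)$. Translates of a suitably normalized Gaussian in $L^2(\mathbb{R})$ have this property. Then
\begin{equation}\label{eq:phi}
\|\phi(s)-\phi(s')\|\leq|s-s'|,\qquad1-\ip{\phi(s)}{\phi(s')}\geq\tfrac13\min\{|s-s'|,1\}^2 .
\end{equation}
We prescribe points $z(t)$ and gradients $g(t)$ with one component for each letter $p$ and mark $a$:
\begin{gather*}
z_{p,a}(t)=a\,\phi(\tau_{p,a}(t)/a),\qquad g_{p,a}(t)=\alpha_{p,a}(t)\,\phi(\tau_{p,a}(t)/a),\\
\alpha_{p,a}(t)=\min\big\{a,\ \max\{0,\ 2Rd_p(t)/c_1-a\}\big\}.
\end{gather*}
Block $p$ consists of the components with letter $p$. Only finitely many vectors occur, so all blocks lie in copies of one finite-dimensional space $V$. Step $t$ changes only block $p_t$ of $z$. Block $p_t$ of $g(t)$ is zero, because $d_{p_t}(t)=0$.

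\emph{Increments.} A step changes at most $n$ components of $z$, so $\|z(r)-z(r-1)\|\leq\sqrt n\,\ell_r$. In step $r$, block $p$ of $g$ changes by at most $\sum_a|\alpha_{p,a}(r)-\alpha_{p,a}(r-1)|$. Indeed, its directions are unchanged if $p\neq p_r$, and its new value is zero if $p=p_r$. The intervals $(a,2a)$ are disjoint for different marks, and $d_p$ changes by at most $\ell_r$, so this sum is at most $2R\ell_r/c_1$. Moreover, $\|g(t)\|^2\leq\|z(t)\|^2\leq2n\Lambda^2$. Hence
\begin{equation}\label{eq:lip}
\|z(t)-z(u)\|\leq C\Delta(u,t),\qquad\|g(t)-g(u)\|\leq CR\,\Delta(u,t).
\end{equation}

\emph{Function values.} Every term of the sum
\[
-\ip{g(u)}{z(t)-z(u)}=\sum_{p,a}a\,\alpha_{p,a}(u)\Big(1-\ip{\phi(\tau_{p,a}(u)/a)}{\phi(\tau_{p,a}(t)/a)}\Big)
\]
is nonnegative. For $t\notin\{u-1,u\}$, the pair from Lemma \ref{lem:witness} has $\alpha_{p,a}(u)=a$. By \eqref{eq:phi}, the sum is then at least $c_1^2\Delta(u,t)^2/3$.

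By (W1), $\sum_r\ell_r^2\leq Cq_n\leq C\Lambda^2$ over all of $W$. The same sum between times $u$ and $t$ is also at most $|\omega(t)-\omega(u)|^2$, so it is at most $C_2\Delta(u,t)^2$. Prescribe the values
\[
\Psi_t=-\gamma\sum_{r\leq t}\ell_r^2,\qquad\gamma=\frac{c_1^2}{6C_2}.
\]
Then, for all $u$ and $t$,
\[
\mathcal{B}(u,t):=\Psi_t-\Psi_u-\ip{g(u)}{z(t)-z(u)}\geq c\,\Delta(u,t)^2 .
\]
In the case $t=u-1$, which Lemma \ref{lem:witness} does not cover, this holds because $\Psi_t-\Psi_u=\gamma\ell_u^2$. By \eqref{eq:lip}, there is $\mu\in(0,1]$, depending only on $n$, such that
\[
\mathcal{B}(u,t)\geq\mu\big(\|z(t)-z(u)\|^2+R^{-2}\|g(t)-g(u)\|^2\big).
\]
Consequently,
\begin{equation}\label{eq:interp}
\mathcal{B}(u,t)-\frac\mu2\|z(t)-z(u)\|^2\geq\frac{\mu}{4R^2}\big\|g(t)-g(u)-\mu(z(t)-z(u))\big\|^2 .
\end{equation}

\emph{Interpolation.} We use the following theorem of Taylor, Hendrickx and Glineur \cite{taylor}. Finitely many triples $(z_i,g_i,f_i)$ are points, gradients and values of a convex $M$-smooth function on a Euclidean space if and only if
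\[
f_i-f_j-\ip{g_j}{z_i-z_j}\geq\frac1{2M}\|g_i-g_j\|^2\quad\text{for all }i,j .
\]
By \eqref{eq:interp}, it applies with $M=2R^2/\mu$ to the triples $(z(t),\ g(t)-\mu z(t),\ \Psi_t-\frac\mu2\|z(t)\|^2)$. Adding $\frac\mu2\|\cdot\|^2$ to the interpolant gives a $\mu$-strongly convex, $(M+\mu)$-smooth function $\Psi$ with $\Psi(z(t))=\Psi_t$ and $\nabla\Psi(z(t))=g(t)$. Since block $p_t$ of $g(t)$ vanishes, claim 1 holds along all of $W$.

\emph{The gap.} Each copy of $U_{n-1}^n$ begins with a step of letter $n$ and duration $1$. So $\tau_{n,\Lambda}\geq q_n\geq\Lambda/2$ at the end of $W$. By \eqref{eq:phi}, the final point is at distance at least $c\Lambda$ from $z(0)$. Both points have value at most $\Psi(z(0))$, so strong convexity gives
\[
\Psi(z(0))-\min\Psi\geq c\Lambda^2\geq cR^{2e_n}.
\]
The word $W$ begins with $q_n$ copies of $U_{n-1}^nY_{n-1}$. By (W1), each contains every letter and lowers $\Psi$ by at most $C$. Truncating after $\lfloor c_3R^{2e_n}\rfloor$ copies, with $c_3$ small enough, proves claims 2 and 3. \hfill\IEEEQED

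\subsection{Realization as an FL problem}

Let $\Psi$ be $\mu$-strongly convex and $\bar M$-smooth, and put
\[
H(\theta)=\Psi(z(0)+\theta)/\bar M,\qquad L=2\bar M/\mu,\qquad y=\nabla H(0).
\]
Give client $p\leq n$ an orthonormal basis of block $p$ as its samples, with losses $f_i(a)=\frac L2(a+y_i)^2$. Add $b-1$ further clients, each with the single sample $0$ and the loss $\frac L2a^2$. Their dual variables stay at their optimal value $0$, and we omit them from the notation. Set $\xi=1/D$, and define $\varrho$ through
\[
\varrho^*(v)=H(v)-\ip{y}{v}-\frac{\|v\|^2}{2L}.
\]
This function is $1$-smooth and $1/L$-strongly convex, with zero gradient at $0$. Hence $\varrho$ is $1$-strongly convex and $L$-smooth, and $\nabla\varrho(0)=0$. Since $f_i^*(-\theta_i)=\theta_i^2/(2L)+y_i\theta_i$ and $v=\theta$, the dual function is exactly $-\xi H$. Also $\kappa=1+nL$.

For the function of Proposition \ref{prop:trajectory} we have $\kappa\leq CR^2$. We choose $R=c\sqrt{\hat\kappa}$, so that $\kappa\leq\hat\kappa$. For $t=1,\dots,m$ in turn, schedule client $p_t$ together with the $b-1$ added clients for a run of $\nu$ rounds. With $T=m\nu$, this schedule has $N(T)\geq c\hat\kappa^{e_n}$.

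Let $\Pi_t(\theta)$ be the minimizer of $H$ over block $p_t$, starting from $\theta$. This map is continuous, because $H$ is smooth and strongly convex. Let $\A$ be the set scheduled in run $t$. By \eqref{eq:cover}, each round of the run multiplies $E_\A$ by at most $1-(1-\beta)/(40\eta\kappa)$, and $E_\A\leq\e(0)/\xi$ throughout. By strong convexity, the distance between the end point of the run and $\Pi_t$ of its starting point therefore tends to zero as $\nu\to\infty$, uniformly over local solvers.

By induction on $t$, the end point of run $t$ tends uniformly to $z(t)-z(0)$. For a sufficiently large $\nu$, claim 3 gives $\e(T)\geq\e(0)/2>0$. This proves Theorem \ref{thm:lower}. \hfill\IEEEQED

For Corollary \ref{cor:bcd}, the lower bound is Proposition \ref{prop:trajectory}. The realization above applies to every smooth strongly convex $\Psi$ and every finite order of block minimizations, with $\kappa\leq1+2n\chi$. Applying Theorem \ref{thm:upper} with $b=\eta=1$ and $\beta=0$, and letting $\nu\to\infty$, gives the upper bound. \hfill\IEEEQED

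\section{Proof of Theorem \ref{thm:tikhonov}}\label{app:tikhonov}

\emph{Upper bound.} For $b\geq2$ this is Theorem \ref{thm:upper}, so let $b=1$. We show that a window $J$ of rank $2$ satisfies $\osc(J)^2\leq2^{10}\delta(J)$.

Split $J$ into pieces $J_i$ and a remainder, as in Lemma \ref{lem:osc}. Before the last round of $J_i$ only one client $k$ is active, and since $w=v$, the change in $A_k\theta_k$ equals the change in $w$. By Lemmas \ref{lem:round} and \ref{lem:osc}, any two times $u,u'$ of $J_i$ therefore satisfy
\[
\sum_k\|A_k(\theta_k(u)-\theta_k(u'))\|\leq\sqrt{168\,\delta(J_i)} .
\]
Let $\tilde J$ be the union of the pieces. Apply Lemma \ref{lem:cover} to $\tilde J$, with $J'$ inside the piece of smallest $\delta(J_i)$. Here $J^\circ$ is empty, so $M=10$ is allowed, and \eqref{eq:anchor} gives
\[
\|w(u)-w(s')\|^2\leq(4+4\sqrt{1680})\,\delta(\tilde J)\leq168\,\delta(\tilde J).
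\]
Thus $\osc(\tilde J)^2\leq672\,\delta(\tilde J)$. Including the remainder, which has rank at most $1$, gives $\osc(J)^2\leq832\,\delta(J)$.

The induction of Lemma \ref{lem:osc} can now start from ranks $1$ and $2$. It gives the constant $M_{j-1}$ for rank $j\geq1$. The proof of \eqref{eq:main} then applies with $4\kappa M_{K-3}=(2^{12}\kappa)^{e_{K-1}}$.

\emph{Lower bound.} Take the $n$ clients and the function $\varrho$ from the realization in Appendix \ref{app:lower}. Replace the regularizer by $\|\cdot\|^2/2$. Add a client $0$ whose single sample is the identity matrix and whose loss is $f_0=\varrho-\|\cdot\|^2/2$, which is convex and $L$-smooth and is minimized at $0$. Add $\max\{b-2,0\}$ clients with zero samples as before, and again set $\xi=1/D$. There are now $K$ clients, and $\kappa=1+(n+1)L\leq CR^2$. The new dual objective is
\[
\tilde H(\theta,\theta_0)=\sum_{p=1}^nh_p(\theta_p)+f_0^*(-\theta_0)+\tfrac12\|\theta+\theta_0\|^2 .
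\]
The conjugate of $f_0+\|\cdot\|^2/2$ is the infimal convolution of the two conjugates, so $\min_{\theta_0}\tilde H(\theta,\theta_0)=H(\theta)$. At $\theta=0$ this minimum is attained at $\theta_0=0$, because $\nabla f_0(0)=0$. Hence $\tilde H$ and $H$ have the same initial value and the same minimum.

If $b\geq2$, run $t$ schedules client $p_t$, client $0$ and the added clients together. If $b=1$, it alternates between clients $p_t$ and $0$. In both cases, Lemmas \ref{lem:cover} and \ref{lem:osc} show that the run converges to the minimizer of $\tilde H$ over blocks $p_t$ and $0$, uniformly over local solvers. The $\theta$-part of that minimizer is $\Pi_t(\theta)$. As before, the $\theta$-part of the final iterate tends to $z(m)-z(0)$ as the runs grow. Since $\tilde H(\theta,\theta_0)\geq H(\theta)$, sufficiently long runs give $\e(T)\geq\e(0)/2>0$ with $N(T)\geq c\hat\kappa^{e_n}$. \hfill\IEEEQED

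\end{document}
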